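\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathbb{T}}

\begin{document}

\title{Preconditioned Alternating Minimization for Half Quadratic Models with Arbitrary Forward Operators:\\ Convergence and a Linear Length Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deng, Ben Ayed and Sun proved the convergence of preconditioned alternating minimization for four nonconvex half quadratic models and the Ambrosio--Tortorelli model when the forward operator is injective. We prove convergence for every linear forward operator, although the energies are then in general not coercive. We also show that the total length of the iteration is at most a constant times $1+\|z^0\|+\sqrt{L(z^0)}$, where $z^0$ is the initial point and $L$ is the energy. The constant depends only on the operators and on one descent constant of the inner solvers. A single Gauss--Seidel sweep or conjugate gradient step per image update suffices. The main tool is a Kurdyka--\L ojasiewicz estimate across many scales, which holds for all definable families satisfying a sign condition. For both formulations of the truncated quadratic model we prove linear convergence in the anisotropic case for every operator, and in the isotropic case for every injective operator. An inpainting example shows that linear convergence can fail in the remaining case.
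\end{abstract}

\section{Introduction}

This paper concerns the convergence of preconditioned alternating minimization for edge-preserving regularization of linear inverse problems. We study the Geman--Reynolds and Geman--Yang forms of the truncated quadratic model \cite{GR,GY}, the Geman--McClure model \cite{GM}, the Hebert--Leahy model \cite{HL}, and the Ambrosio--Tortorelli approximation of the Mumford--Shah model \cite{AT}. The data term is $\frac12\|Au-f\|^2$. In inpainting, super-resolution and undersampled tomography, $A$ has a large kernel. Four of the five regularizers are bounded, so they do not make up for this kernel, and the energy is not coercive.

Each model has an energy $L(u,y)$ that is quadratic in the image $u$ when the auxiliary variable $y$ is fixed. Deng, Ben Ayed and Sun \cite{DBS} considered the iteration
\begin{subequations}\label{eq:pam}
\begin{align}
u^{k+1}&\in\argmin_u\ L(u,y^k)+\tfrac12\|u-u^k\|_{M_k}^2,\label{eq:pam:u}\\
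y^{k+1}&\in\argmin_y\ L(u^{k+1},y)+\tfrac12\|y-y^k\|_{N_k}^2,\label{eq:pam:y}
\end{align}
\end{subequations}
with symmetric matrices satisfying
\begin{equation}\label{eq:metric}
\gamma_-I\preceq M_k\preceq\gamma_+I,\qquad \gamma_-I\preceq N_k\preceq\gamma_+I,\qquad 0<\gamma_-\le\gamma_+<\infty .
\end{equation}
Suitable metrics turn the linear subproblems into finitely many symmetric Gauss--Seidel sweeps. Their main result \cite[Theorem 4]{DBS} gives finite length and convergence to a critical point for bounded sequences. Boundedness is derived from coercivity, for invertible $A^*A$ (and $A=I$ for the Ambrosio--Tortorelli model). A linear rate is given for the anisotropic Geman--Yang model \cite[Corollary 1]{DBS}.

The general Kurdyka--\L ojasiewicz (KL) theory \cite{ABRS,ABS}, including the recent rates in \cite{BMMS}, does not exclude escape to infinity. For half quadratic models, Chouzenoux et al.\ \cite{CJPT} obtain coercivity from an additional quadratic penalty. Truncated conjugate gradient (CG) solvers for smooth objectives were analyzed by Labat \cite{La} and by Robini, Yang and Zhu \cite{RYZ}. Fornasier and Ward \cite{FW} treated the truncated quadratic penalty with singular operators by a different algorithm, iterative thresholding. For definable functions, D'Acunto and Kurdyka \cite{DK} bounded the length of gradient curves inside a given bounded set. Josz \cite{Jo} obtained length bounds for the gradient method with small steps, uniform over bounded sets of initial points, provided that the continuous trajectories are bounded.

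Two classical boundedness theorems need no coercivity. Exact weighted least squares solutions are bounded independently of the weights \cite{St,To}, and orbits of orthogonal projections onto finitely many affine subspaces are bounded \cite{Me,BT}. Neither covers inexact steps in changing metrics. In fact, inner solves of arbitrarily high fixed relative accuracy can produce unbounded iterates; see Section \ref{sec:shift}.

Our contributions are as follows. First, for all five models, every $A$, every $f$ and every initial point, the iterates $z^k=(u^k,y^k)$ converge to a critical point, and
\begin{equation}\label{eq:main}
\sum_{k\ge0}\|z^{k+1}-z^k\|+\sum_{k\ge1}\dist(0,\partial L(z^k))\le C\Big(1+\|z^0\|+\sqrt{L(z^0)}\Big).
\end{equation}
This is Theorem \ref{thm:main}. For the algorithms of \cite{DBS} with the usual initialization, the right-hand side becomes $C(1+\|u^0\|+\|f\|)$ with $C$ independent of $u^0$ and $f$, and this order is optimal. Second, we derive \eqref{eq:main} from a general result, Theorem \ref{thm:abstract}, in which a sign condition on the subgradients replaces compactness. Third, the result covers any positive number of CG steps or nonsymmetric Gauss--Seidel sweeps for the image, without error control. Fourth, we determine for which of the truncated quadratic settings (isotropic or anisotropic, injective or arbitrary $A$) linear convergence always holds.

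Section \ref{sec:models} presents the models and the tools from o-minimal geometry. Section \ref{sec:KL} treats the inner solvers and the KL estimates. Section \ref{sec:conv} contains the convergence theorems, Section \ref{sec:ex} shows their limits by examples, and Section \ref{sec:end} concludes.

\section{Half quadratic models and definable functions}\label{sec:models}

All spaces are finite dimensional and Euclidean. Let $A\in\R^{n_0\times n}$, $f\in\R^{n_0}$, and $D(u):=\frac12\|Au-f\|^2$. Let $K_i\in\R^{m_i\times n}$, $i=1,\dots,p$, and a matrix $G$ with $p$ columns be arbitrary. In the isotropic models, $K_iu$ is the discrete gradient at a pixel. We call a model \emph{anisotropic} if all $m_i=1$. For $\lambda,\mu,\alpha,\varepsilon>0$ and $a:=\sqrt{\lambda/\mu}$, the energies are
\begin{align*}
L_{GR}(u,b)&=D(u)+\frac\mu2\sum_i\big[b_i|K_iu|^2+a^2(1-b_i)\big],&&b\in[0,1]^p,\\
L_{GY}(u,l)&=D(u)+\mu\sum_i\big[\tfrac12|K_iu-l_i|^2+H(l_i)\big],&&l_i\in\R^{m_i},\\
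L_{GM}(u,b)&=D(u)+\frac\mu2\sum_i\big[b_i|K_iu|^2/\lambda+(\sqrt{b_i}-1)^2\big],&&b\in[0,\infty)^p,\\
L_{HL}(u,b)&=D(u)+\frac\mu2\sum_i\big[b_i|K_iu|^2/\lambda+b_i-\log b_i-1\big],&&b\in(0,\infty)^p,\\
L_{MS}(u,s)&=D(u)+\alpha\sum_is_i^2|K_iu|^2+\lambda\varepsilon\|Gs\|^2+\frac{\lambda}{4\varepsilon}\|s-\mathbf 1\|^2,&&s\in\R^p,
\end{align*}
with value $+\infty$ outside the indicated sets. Here $H(l)=a|l|-\frac12|l|^2$ for $|l|\le a$, and $H(l)=\frac12a^2$ otherwise. We write $y$ for $b$, $l$ or $s$, and $z=(u,y)\in\R^d$.

If $0\ne w\in\ker A$, then $L_{GR}$, $L_{GM}$ and $L_{MS}$ are constant on the line $t\mapsto(tw,0)$, and $L_{GY}$ is bounded on the line $t\mapsto(tw,(tK_iw)_i)$. These four energies are therefore never coercive when $A$ has a kernel.

The function $h(l):=H(l)+\frac12|l|^2=a|l|+\frac12\max(|l|-a,0)^2$ is convex. Hence each model has the form
\begin{equation}\label{eq:class}
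L=Q+g\ge0,\qquad Q\in C^1(\R^d),\qquad g\text{ proper, closed and convex}.
\end{equation}
The limiting subdifferential of such a function is $\partial L=\nabla Q+\partial g$. We put $|\partial L|(z):=\dist(0,\partial L(z))$, which is $+\infty$ if $\partial L(z)=\emptyset$, and call $z$ \emph{critical} if $0\in\partial L(z)$. In the five models $g$ depends only on $y$, so $\partial L=\{\nabla_uL\}\times\partial_yL$.

\begin{lemma}\label{lem:basic}
Let $L$ have the form \eqref{eq:class}.
\begin{itemize}
\item[\rm(i)] If $z^j\to z$, $\xi^j\to\xi$ and $\xi^j\in\partial L(z^j)$, then $\xi\in\partial L(z)$ and $L(z^j)\to L(z)$.
\item[\rm(ii)] If $\gamma$ is a $C^1$ curve on an open interval and $L(\gamma(\ell))=\ell$ for all $\ell$, then $\langle\xi,\gamma'(\ell)\rangle=1$ for all $\xi\in\partial L(\gamma(\ell))$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The subgradient inequality gives $g(x)\ge\limsup_jg(z^j)+\langle\xi-\nabla Q(z),x-z\rangle$ for all $x$. Lower semicontinuity yields the first claim, and the choice $x=z$ yields the second.

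(ii) Put $\zeta=\xi-\nabla Q(\gamma(\ell))$. The function $g\circ\gamma-\langle\zeta,\gamma\rangle$ is minimal at $\ell$. Since $g(\gamma(t))=t-Q(\gamma(t))$, its derivative at $\ell$ is $1-\langle\xi,\gamma'(\ell)\rangle$.
\end{proof}

The following property will take the place of coercivity.

\begin{definition}[Sign condition]
Let $\V\subset\R^d$ be a finite set of unit vectors and let $R\ge1$. We say that $L$ satisfies $S(\V,R)$ if, for every $z$, every $\xi\in\partial L(z)$ can be written as
\begin{equation}\label{eq:sign}
\xi=\sum_{v\in\V}c_vv,\qquad\text{with } c_v\langle v,z\rangle\ge0\text{ whenever }|\langle v,z\rangle|>R .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:sign}
Each of the five models satisfies $S(\V,1+c_A\|f\|)$, where $\V$ depends only on the type of the model and on $A$, $(K_i)$, $G$, and $c_A$ depends only on $A$.
\end{lemma}
\begin{proof}
For fixed $z$, the vectors of the form \eqref{eq:sign} make up a convex cone, so we may treat the summands of $\xi$ separately. All vectors placed in $\V$ are normalized, and zero vectors are discarded.

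Place in $\V$ the vectors $(A_j,0)$, where $A_j$ are the rows of $A$. The summand $(\langle A_j,u\rangle-f_j)(A_j,0)$ of $\nabla D$ has the required sign as soon as $R\ge|f_j|/\|A_j\|$.

A summand $wB^*Bz$ with a scalar $w\ge0$ is the sum of $w\langle B_j,z\rangle B_j$ over the rows of $B$. It has the form \eqref{eq:sign} once these rows are in $\V$. We apply this to $Bz=K_iu$, $Bz=K_iu-l_i$ and $Bz=Gs$, as the model requires.

Finally place the coordinate vectors of $y$ in $\V$. It remains to check that the leftover part of $\xi_y$ has the sign of the corresponding coordinate of $y$, or vanishes, when that coordinate exceeds $1$ in modulus. For $L_{GR}$ there is no such coordinate. For $L_{GM}$ and $L_{HL}$ the components are $\frac\mu2(|K_iu|^2/\lambda+1-b_i^{-1/2})$ and $\frac\mu2(|K_iu|^2/\lambda+1-b_i^{-1})$. For $L_{MS}$ they are $2\alpha s_i|K_iu|^2+\frac{\lambda}{2\varepsilon}(s_i-1)$. For $L_{GY}$, the block with $l_i\neq0$ is $\mu\max(a/|l_i|-1,0)\,l_i$. All of these have the required sign.
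\end{proof}

The next observation is the one behind Hoffman's error bound \cite{Ho}.

\begin{lemma}\label{lem:chi}
There is $\chi$, depending only on $\V$, such that the coefficients in \eqref{eq:sign} can be chosen with $|c_v|\le\chi\|\xi\|$.
\end{lemma}
\begin{proof}
Condition \eqref{eq:sign} says that $\xi$ lies in the cone generated by those vectors $\pm v$ whose sign is allowed at $z$. By Carath\'eodory's theorem, $\xi$ is a nonnegative combination of linearly independent generators. There are finitely many linearly independent subsets of $\pm\V$, and on the span of each the coefficients are linear functions of $\xi$.
\end{proof}

We now fix an o-minimal structure on the real field. A family of sets or maps indexed by $\pi\in\Pi\subset\R^q$ is \emph{definable} if its total graph, including the variable $\pi$, is definable. Sets described by first-order formulas in definable data are definable. This applies in particular to the graph of the limiting subdifferential. Each of our models, with parameter $\pi=(f,\lambda,\mu,\alpha,\varepsilon)$, is a definable family in the o-minimal structure $\R_{\exp}$ \cite{Wi}. We use three standard facts \cite[Chapters 3, 6, 7]{vdD}.
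\begin{itemize}
\item[(O1)] \emph{Choice.} A definable family of nonempty sets has a definable selection.
\item[(O2)] \emph{Uniform finiteness.} The cardinalities in a definable family of finite sets are bounded.
\item[(O3)] \emph{Monotonicity.} Let $\phi_\pi$ be a definable family of vector-valued maps with domains in $\R$. There is a definable family of finite sets $B_\pi$ such that each component of $\R\setminus B_\pi$ either misses the domain of $\phi_\pi$ or is contained in it. In the second case, every coordinate of $\phi_\pi$ is $C^1$ on the component, and constant or strictly monotone there.
\end{itemize}
In (O3) one takes for $B_\pi$ the set of points at which the conclusion fails locally.

\begin{definition}[KL exponent]
$L$ has KL exponent $\theta\in[\frac12,1)$ at $\bar z$ if there are $c,\epsilon>0$ such that $(L(z)-L(\bar z))^\theta\le c\,|\partial L|(z)$ whenever $\|z-\bar z\|<\epsilon$ and $0<L(z)-L(\bar z)<\epsilon$.
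\end{definition}

Proper closed semialgebraic functions and real analytic functions have such an exponent at each critical point; see \cite{ABRS}. This covers all five models, because $L_{HL}$ is analytic on its open domain and the other four are semialgebraic.

\section{Preconditioned iterations and KL properties}\label{sec:KL}

\subsection{The inner solvers}

We start from any $z^0\in\dom L$ and allow the following updates.
\begin{itemize}
\item[(A1)] The image $u^{k+1}$ is given by \eqref{eq:pam:u} and \eqref{eq:metric}. Alternatively, it results from any positive number of CG steps or Gauss--Seidel sweeps, started at $u^k$, for the quadratic $L(\cdot,y^k)+\frac{\eta_k}2\|\cdot-u^k\|^2$ with $\eta_k\in[\gamma_-,\gamma_+]$.
\item[(A2)] The variable $y^{k+1}$ is given by \eqref{eq:pam:y} and \eqref{eq:metric}. For $L_{MS}$, it may alternatively result from any positive number of Gauss--Seidel sweeps, started at $s^k$, for $L(u^{k+1},\cdot)+\frac{\eta_k'}2\|\cdot-s^k\|^2$ with $\eta'_k\in[\gamma_-,\gamma_+]$.
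\end{itemize}
Each sweep may use its own ordering of the unknowns, so the symmetric red-black iterations of \cite{DBS} are included.

None of these updates increases $L$. The Hessian of $L(\cdot,y^k)$ has the form
\[
\T_k=A^*A+\sum_iw_i(y^k)K_i^*K_i
\]
with continuous weights $w_i\ge0$. For $L_{GY}$ the weights are constant. For the other models, $L(z^k)\le L(z^0)$ bounds $y^k$. Thus $\|\T_k\|\le\tau$ for some $\tau<\infty$, whether or not $(u^k)$ is bounded. Throughout we write
\[
L_k:=L(z^k),\qquad \sigma_k:=\sqrt{L_k-L_{k+1}} .
\]

\begin{lemma}\label{lem:inner}
Let $(z^k)$ be generated by {\rm(A1)} and {\rm(A2)}. There is $\kappa>0$, depending only on $n$, $\tau$, $\gamma_\pm$ and, for $L_{MS}$, on $\lambda\varepsilon G^*G$, such that
\begin{equation}\label{eq:descent}
\kappa\|z^{k+1}-z^k\|^2\le\sigma_k^2\quad(k\ge0),\qquad
\kappa\,|\partial L|(z^k)^2\le\sigma_{k-1}^2+\sigma_k^2\quad(k\ge1).
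\end{equation}
\end{lemma}
\begin{proof}
We prove that, for a suitable $\kappa$,
\begin{align}
L(z^k)-L(u^{k+1},y^k)&\ge\kappa\big(\|u^{k+1}-u^k\|^2+\|\nabla_uL(z^k)\|^2\big),\label{eq:U}\\
L(u^{k+1},y^k)-L(z^{k+1})&\ge\kappa\big(\|y^{k+1}-y^k\|^2+\dist(0,\partial_yL(z^{k+1}))^2\big).\label{eq:Y}
\end{align}
Their sum gives the first inequality in \eqref{eq:descent}. Adding \eqref{eq:U} at $k$ to \eqref{eq:Y} at $k-1$ gives the second.

Let $r=\nabla_uL(z^k)$ and $\Delta=u^{k+1}-u^k$. For the step \eqref{eq:pam:u}, the decrease is at least $\frac{\gamma_-}2\|\Delta\|^2$, and $r=-(\T_k+M_k)\Delta$. This proves \eqref{eq:U} in that case.

For the iterative solvers, let $q$ be the shifted quadratic in (A1). Then $\nabla q(u^k)=r$, and the left-hand side of \eqref{eq:U} equals $q(u^k)-q(u^{k+1})+\frac{\eta_k}2\|\Delta\|^2$. No inner step increases $q$, so it suffices that the first one decreases $q$ by a fixed multiple of $\|r\|^2$. The first CG step is an exact line search along $-r$ and gains at least $\|r\|^2/(2\tau+2\gamma_+)$. For a sweep, write $\nabla^2q=\mathsf D-\mathsf E-\mathsf E^*$, with $\mathsf D$ diagonal and $\mathsf E$ strictly lower triangular in the chosen ordering. The correction $\phi$ made at a point $x$ solves $(\mathsf D-\mathsf E)\phi=-\nabla q(x)$, whence
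\begin{equation}\label{eq:GS}
q(x)-q(x+\phi)=\tfrac12\langle\mathsf D\phi,\phi\rangle\ge\tfrac{\gamma_-}2\|\phi\|^2,\qquad \nabla q(x+\phi)=-\mathsf E^*\phi .
\end{equation}
At $x=u^k$ we have $\|r\|\le\|\nabla^2q\|_F\|\phi\|\le\sqrt n(\tau+\gamma_+)\|\phi\|$, and \eqref{eq:U} follows.

Now let $\Delta=y^{k+1}-y^k$. The step \eqref{eq:pam:y} gains at least $\frac{\gamma_-}2\|\Delta\|^2$, and $-N_k\Delta\in\partial_yL(z^{k+1})$. This gives \eqref{eq:Y}. For the sweeps in (A2), apply \eqref{eq:GS} to the \emph{last} sweep for the shifted quadratic in $s$. The decrease of $L$ is at least $\frac{\gamma_-}2(\|\phi\|^2+\|\Delta\|^2)$, and $\nabla_sL(z^{k+1})=-\mathsf E^*\phi-\eta_k'\Delta$. The image enters only the diagonal of this system, so $\|\mathsf E\|\le2\lambda\varepsilon\|G^*G\|_F$. Thus \eqref{eq:Y} holds here too.
\end{proof}

The usual relative error condition \cite{ABS} is verified with a Lipschitz constant of $\nabla_uL$ in $y$, which grows with $\|u\|$. The use of two consecutive steps in \eqref{eq:descent} avoids this constant.

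\subsection{A KL estimate across scales}\label{sec:scales}

Fix a definable family $(L_\pi)$ of functions of the form \eqref{eq:class} and a finite set $\V$ of unit vectors. Let $L=L_\pi$ be a member that satisfies $S(\V,R)$. A constant is called \emph{uniform} if it depends only on the family and on $\V$. All definable objects below are definable jointly in $\pi$, which we omit from the notation.

For $\rho>0$ and $\ell\in\R$ put
\[
\omega_\rho(\ell):=\sup\Big\{\frac1{|\partial L|(z)}:\ \|z\|\le\rho,\ L(z)=\ell\Big\}\in[0,\infty],\qquad\sup\emptyset:=0 .
\]
This quantity is nondecreasing in $\rho$. If it is positive, the supremum is attained, by compactness and Lemma \ref{lem:basic}(i). By (O1) we choose a maximizer $x(\rho,\ell)$ definably on the set where $\omega_\rho(\ell)>0$. The curve $x(\rho,\cdot)$ is a talweg, and part (i) of the next lemma is the known talweg argument \cite{Ku,BDLM,DK}.

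\begin{lemma}\label{lem:talweg}
{\rm(i)} There is a uniform $C_0$ such that $\int_\R\omega_\rho\le C_0\rho$ for all $\rho>0$.

{\rm(ii)} For each $\epsilon>0$ there is a definable family of finite sets $Z_\rho\subset\R$ such that $\int_I\omega_\rho\le\epsilon\rho$ for every open interval $I$ disjoint from $Z_\rho$.
\end{lemma}
\begin{proof}
Apply (O3) to $x(\rho,\cdot)$ to obtain sets $B_\rho$, whose size is uniformly bounded by (O2). On a component of $\R\setminus B_\rho$, either $\omega_\rho=0$, or Lemma \ref{lem:basic}(ii) gives
\begin{equation}\label{eq:speed}
\omega_\rho(\ell)\le\|\partial_\ell x(\rho,\ell)\|\le\sum_{j=1}^d|\partial_\ell x_j(\rho,\ell)| .
\end{equation}
Each $x_j$ is monotone there, with values in $[-\rho,\rho]$. So the component contributes at most $2d\rho$, and (i) follows.

For (ii), add to $B_\rho$ those points of the components at which a strictly monotone coordinate $x_j(\rho,\cdot)$ takes one of the values $i\epsilon\rho/d$ with $i\in\mathbb Z$, $|i|\le d/\epsilon$. The resulting sets $Z_\rho$ are finite and form a definable family. On an open interval disjoint from $Z_\rho$, either $\omega_\rho=0$, or each $x_j$ is monotone and varies by at most $\epsilon\rho/d$. Now use \eqref{eq:speed}.
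\end{proof}

The sign condition gives a different estimate. Its right-hand side involves only the endpoint of \emph{higher} energy, however far away the other endpoint lies.

\begin{lemma}\label{lem:curve}
Let $\gamma$ be a definable $C^1$ curve on an open interval $I$, with $L(\gamma(\ell))=\ell$ and $\partial L(\gamma(\ell))\ne\emptyset$. Suppose that $t_v:=\langle v,\gamma\rangle$ is monotone for each $v\in\V$. Then, for $\ell_-<\ell_+$ in $I$,
\[
\int_{\ell_-}^{\ell_+}\frac{\mathrm d\ell}{|\partial L|(\gamma(\ell))}\le\chi|\V|\,\big(\|\gamma(\ell_+)\|+R\big).
\]
\end{lemma}
\begin{proof}
Let $E_v=\{t_v\ge-R\}$ if $t_v$ is nondecreasing, and $E_v=\{t_v\le R\}$ otherwise. Fix $\ell$, and represent the shortest $\xi\in\partial L(\gamma(\ell))$ as in Lemma \ref{lem:chi}. If $\ell\notin E_v$, the sign condition gives $c_vt_v'(\ell)\le0$. By Lemma \ref{lem:basic}(ii),
\[
1=\sum_vc_vt'_v(\ell)\le\chi\|\xi\|\sum_v|t_v'(\ell)|\,\mathbf 1_{E_v}(\ell).
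\]
Divide by $\|\xi\|$ and integrate. For nondecreasing $t_v$,
\[
\int_{\ell_-}^{\ell_+}|t_v'|\mathbf 1_{E_v}=\max(t_v(\ell_+),-R)-\max(t_v(\ell_-),-R)\le\|\gamma(\ell_+)\|+R .
\]
The other case follows on replacing $t_v$ by $-t_v$.
\end{proof}

A sequence that runs far out as its energy decreases forces $\int\omega_\rho$ to be of order $\rho$ at many scales $\rho$. We now show that the number of such scales is bounded. The sequence itself is not definable, so we use the sets $Z_\rho$ to find a definable curve that follows its energy levels through three of the scales.

\begin{proposition}\label{prop:scales}
For each $\epsilon>0$ there are an integer $J$ and a number $\Lambda\ge4$, depending only on $\epsilon$, the family and $\V$, with the following property. Let $\rho_0\ge R$, $\rho_j=\Lambda^j\rho_0$, and $\ell_0\ge\ell_1\ge\dots\ge\ell_J$. Then for some $j\in\{1,\dots,J\}$,
\[
\int_{\ell_j}^{\ell_{j-1}}\omega_{\rho_j}<2\epsilon\rho_j .
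\]
\end{proposition}
\begin{proof}
\emph{Step 1: the constants.} Let $Z_\rho$ be given by Lemma \ref{lem:talweg}(ii), and let $\zeta_i(\rho)$ be its $i$-th smallest element, where this exists. By (O2), boundedly many indices $i$ occur. By (O3) and (O2), the set $\{(\rho,\ell):\rho>0,\ \ell\in Z_\rho\}$ is a union of at most $\nu_1$ \emph{pieces}. Each piece is a point, or the graph of some $\zeta_i$ over an open interval $U$ on which $\zeta_i$ is continuous and either constant or strictly monotone.

For a strictly decreasing piece, let $r:\zeta_i(U)\to U$ be the inverse of $\zeta_i$, and define
\[
\gamma(\ell):=x(r(\ell),\ell)\qquad\text{for those }\ell\in\zeta_i(U)\text{ with }\omega_{r(\ell)}(\ell)>0 .
\]
These curves belong to a definable family, with parameters $\pi$, $i$ and the endpoints of $U$. Apply (O3) and (O2) to the maps $(\gamma,(\langle v,\gamma\rangle)_{v\in\V})$. For each curve we get a partition of $\R$ into at most $\nu_2$ points and open intervals. Each of these intervals either misses the domain of $\gamma$, or lies in it and satisfies the hypotheses of Lemma \ref{lem:curve}. The numbers $\nu_1,\nu_2\ge1$ depend only on $\epsilon$, the family and $\V$. Put
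\[
J:=2\nu_1\nu_2+1,\qquad\Lambda:=4+2\chi|\V|/\epsilon .
\]

\emph{Step 2: three scales on one curve.} Suppose that the conclusion fails for all $j$. Then $(\ell_j,\ell_{j-1})$ meets $Z_{\rho_j}$. Let $\ell_j^*$ be the largest point of the intersection. The integral of $\omega_{\rho_j}$ over $(\ell_j^*,\ell_{j-1})$ is at most $\epsilon\rho_j$, so
\begin{equation}\label{eq:mass}
\int_{\ell_j}^{\ell_j^*}\omega_{\rho_j}\ge\epsilon\rho_j,\qquad j=1,\dots,J .
\end{equation}
Some piece contains at least $2\nu_2+1$ of the points $(\rho_j,\ell^*_j)$. Since $\rho_j$ is strictly increasing and $\ell_j^*$ is strictly decreasing, this piece is strictly decreasing. Let $r$ and $\gamma$ belong to it. Three of the corresponding levels $\ell_j^*$, with indices $j_1<j_2<j_3$, lie in the same member $I$ of the partition for $\gamma$. Thus $I$ is an open interval. Because $\ell_{j_3}^*<\ell_{j_2}<\ell_{j_2}^*<\ell^*_{j_1}$, we have $[\ell_{j_2},\ell_{j_1}^*]\subset I\cap\zeta_i(U)$.

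\emph{Step 3: the contradiction.} For $\ell\in[\ell_{j_2},\ell_{j_2}^*]$ we have $r(\ell)\ge\rho_{j_2}$, and hence $\omega_{r(\ell)}(\ell)\ge\omega_{\rho_{j_2}}(\ell)$. By \eqref{eq:mass}, $I$ meets the domain of $\gamma$, so it lies in that domain. On $I$ we have $1/|\partial L|(\gamma(\ell))=\omega_{r(\ell)}(\ell)$. Moreover $\|\gamma(\ell_{j_1}^*)\|\le\rho_{j_1}$. Now \eqref{eq:mass} and Lemma \ref{lem:curve} give
\[
\epsilon\rho_{j_2}\le\int_{\ell_{j_2}}^{\ell_{j_1}^*}\omega_{r(\ell)}(\ell)\,\mathrm d\ell
\le\chi|\V|(\rho_{j_1}+R)\le\frac{2\chi|\V|}{\Lambda}\rho_{j_2}<\epsilon\rho_{j_2},
\]
which is impossible.
\end{proof}

\subsection{KL exponents of the truncated quadratic models}

Deng and Sun \cite{DS} showed, using the calculus of Li and Pong \cite{LP}, that the truncated quadratic energy in the variable $u$ alone has exponent $\frac12$. The transfer to a lifted energy in \cite[Theorem 4.1]{LPT} needs a concave part with Lipschitz gradient, which is not available here. Section \ref{sec:slow} shows that the transfer can in fact fail. The next lemma isolates the only obstruction.

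\begin{lemma}\label{lem:half}
Let $\bar z$ be a critical point of $L=L_{GR}$ or $L=L_{GY}$. In the second case put $\bar b_i:=\max(1-|\bar l_i|/a,0)$. Suppose that
\begin{equation}\label{eq:tie}
\bar b_i=0\ \text{ and }\ |K_i\bar u|=a\quad\Longrightarrow\quad m_i=1\ \text{ or }\ \ker A\subset\ker K_i .
\end{equation}
Then there is $c$ such that $L(z)-L(\bar z)\le c\|\xi\|^2$ for all $(z,\xi)$ near $(\bar z,0)$ with $\xi\in\partial L(z)$. In particular, $L$ has KL exponent $\frac12$ at $\bar z$.
\end{lemma}
\begin{proof}
\emph{The Geman--Reynolds model.} Put $\varphi_i(u)=\frac\mu2(|K_iu|^2-a^2)$. The $b_i$-component of $\partial L$ is $\varphi_i(u)+\mathcal N_{[0,1]}(b_i)$, where $\mathcal N$ denotes the normal cone. Let $(z,\xi)$ be close to $(\bar z,0)$. If $b_i\ne\bar b_i$, then $0<b_i<1$, so $|\varphi_i(u)|\le\|\xi\|$. In a small enough neighborhood this forces $\varphi_i(\bar u)=0$. Consequently $L(\bar u,b)=L(\bar z)$.

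Let $w=u-\bar u$ and $W^2=\|Aw\|^2+\mu\sum_ib_i|K_iw|^2$ with $W\ge0$. Expanding the quadratic $L(\cdot,b)$ at $u$ gives
\begin{equation}\label{eq:expand}
L(z)-L(\bar z)=\langle\xi_u,w\rangle-\tfrac12W^2 .
\end{equation}
Let $S=\{i:b_i>0\}$. The vector $\xi_u$ lies in the range of the adjoint of the map $w\mapsto(Aw,(K_iw)_{i\in S})$. As there are finitely many sets $S$,
\[
\langle\xi_u,w\rangle\le c_1\|\xi\|\Big(\|Aw\|+\sum_{i\in S}|K_iw|\Big).
\]
Let $i\in S$. If $\bar b_i>0$, then $b_i\ge\bar b_i/2$ and $|K_iw|\le c_2W$. The same bound holds if $\ker A\subset\ker K_i$. Otherwise $b_i\ne\bar b_i=0$, so $|K_i\bar u|=a$, and $m_i=1$ by \eqref{eq:tie}. The numbers $K_iu$ and $K_i\bar u$ then have the same sign, and
\[
\tfrac{\mu a}2|K_iw|\le\tfrac\mu2|K_iw|\,|K_iu+K_i\bar u|=|\varphi_i(u)|\le\|\xi\| .
\]
Thus \eqref{eq:expand} is at most $c_3\|\xi\|(W+\|\xi\|)-\frac12W^2\le(c_3+c_3^2/2)\|\xi\|^2$.

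\emph{The Geman--Yang model.} Let $\xi\in\partial L_{GY}(u,l)$, and put $q_i=K_iu$ and $b_i=\max(1-|l_i|/a,0)$. The $l_i$-component of $\xi$ is $\mu e_i$, where $e_i=t_i-q_i$ and $t_i\in\partial h(l_i)$. The formula for $h$ shows that $l_i=(1-b_i)t_i$ and that
\[
|t_i|\le a\ \text{ if }b_i=1,\qquad|t_i|=a\ \text{ if }0<b_i<1,\qquad|t_i|\ge a\ \text{ if }b_i=0 .
\]
Hence $a^2-|t_i|^2\in\mathcal N_{[0,1]}(b_i)$ and $q_i-l_i=b_iq_i-(1-b_i)e_i$. It follows that
\[
\xi':=\Big(\xi_u+\mu\sum_i(1-b_i)K_i^*e_i,\ \big(\tfrac\mu2(|q_i|^2-|t_i|^2)\big)_i\Big)\in\partial L_{GR}(u,b),
\]
and $\|\xi'\|\le c_4\|\xi\|$ near $(\bar z,0)$. Furthermore,
\[
|q_i-l_i|^2=b_i|q_i|^2+(1-b_i)|e_i|^2-b_i(1-b_i)a^2,\qquad H(l_i)=\tfrac12a^2(1-b_i^2).
\]
Summation gives the identity
\[
L_{GY}(u,l)=L_{GR}(u,b)+\frac\mu2\sum_i(1-b_i)|e_i|^2 .
\]
Taking $(z,\xi)=(\bar z,0)$, we see that $(\bar u,\bar b)$ is critical for $L_{GR}$, with value $L_{GY}(\bar z)$. Since $b$ depends continuously on $l$, the first part applies to $((u,b),\xi')$ and proves the claim.
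\end{proof}

\section{Global convergence}\label{sec:conv}

We return to the setting of Section \ref{sec:scales}. Let $(z^k)\subset\dom L$ be any sequence along which $L$ is nonincreasing and \eqref{eq:descent} holds. Put $\Theta:=\sqrt{L(z^0)}$, so that $\sigma_k\le\Theta$ for all $k$. We begin with a length estimate inside a ball. Related estimates for the gradient method appear in \cite{Jo}.

\begin{lemma}\label{lem:ball}
There is a uniform $\nu$ such that, if $\|z^k\|\le\rho$ for $i\le k\le j$, then
\[
\sum_{k=i}^{j-1}\sigma_k\le\frac2{\sqrt\kappa}\int_{L_j}^{L_i}\omega_\rho+2\nu\Theta .
\]
\end{lemma}
\begin{proof}
Apply (O3) and (O2) to $\omega_\rho/(1+\omega_\rho)$, read as $1$ where $\omega_\rho=\infty$. We obtain a partition of $\R$ into at most $\nu$ points and open intervals, on each of which $\omega_\rho$ is monotone. Call $k\in\{i,\dots,j-1\}$ exceptional if $k=0$, or if $L_k$ and $L_{k+1}$ lie in different members. Since $(L_k)$ is monotone, there are at most $\nu$ exceptional indices, and they contribute at most $\nu\Theta$. The other indices form at most $\nu$ blocks of consecutive integers, one for each member.

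Put $I_k=\int_{L_{k+1}}^{L_k}\omega_\rho$, and consider a block on whose member $\omega_\rho$ is nonincreasing. If $\sigma_k>0$, then \eqref{eq:descent} gives $\omega_\rho\ge\omega_\rho(L_k)\ge\sqrt\kappa/(\sigma_{k-1}+\sigma_k)$ on $[L_{k+1},L_k]$. Therefore
\[
\frac{4I_k}{\sqrt\kappa}\ge\frac{4\sigma_k^2}{\sigma_{k-1}+\sigma_k}\ge3\sigma_k-\sigma_{k-1} .
\]
The inequality between the outer terms also holds if $\sigma_k=0$. If $\omega_\rho$ is nondecreasing, we use $\omega_\rho(L_{k+1})$ instead and obtain $4I_k/\sqrt\kappa\ge3\sigma_k-\sigma_{k+1}$. In both cases, summation over the block gives $2\sum\sigma_k\le\frac4{\sqrt\kappa}\sum I_k+\Theta$. It remains to add over the blocks.
\end{proof}

\begin{theorem}[Length bound without compactness]\label{thm:abstract}
Let $(L_\pi)$ be a definable family of functions of the form \eqref{eq:class}, let $\V$ be a finite set of unit vectors, and let $\kappa>0$. There is a constant $C$ with the following property. If a member $L$ satisfies $S(\V,R)$, and $(z^k)\subset\dom L$ has nonincreasing energy and satisfies \eqref{eq:descent}, then
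\[
\sum_{k\ge0}\|z^{k+1}-z^k\|+\sum_{k\ge1}|\partial L|(z^k)\le C\Big(R+\|z^0\|+\sqrt{L(z^0)}\Big).
\]
Moreover, $z^k$ converges to a critical point $\bar z$, and $L(z^k)\to L(\bar z)$.
\end{theorem}
\begin{proof}
Take $J$ and $\Lambda$ from Proposition \ref{prop:scales} with $\epsilon=\kappa/8$, and put
\[
\rho_0:=R+\|z^0\|+(2\nu+1)\Theta/\sqrt\kappa,\qquad\rho_j:=\Lambda^j\rho_0 .
\]
We claim that $\|z^k\|\le\rho_J$ for all $k$. Suppose not. For $0\le j\le J$, let $k_j+1$ be the first index at which the norm exceeds $\rho_j$, and put $\ell_j=L_{k_j}$. Then $0\le k_0\le\dots\le k_J$ and $\ell_0\ge\dots\ge\ell_J$. Every step has length at most $\Theta/\sqrt\kappa$, so $\|z^{k_j}\|\ge\rho_j-\Theta/\sqrt\kappa$. For $j\ge1$, \eqref{eq:descent} and Lemma \ref{lem:ball} give
\[
\rho_j-\rho_{j-1}-\frac\Theta{\sqrt\kappa}\le\|z^{k_j}-z^{k_{j-1}}\|\le\frac2\kappa\int_{\ell_j}^{\ell_{j-1}}\omega_{\rho_j}+\frac{2\nu\Theta}{\sqrt\kappa}.
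\]
Since $\Lambda\ge4$, we conclude that
\[
\int_{\ell_j}^{\ell_{j-1}}\omega_{\rho_j}\ge\frac\kappa2(\rho_j-\rho_{j-1}-\rho_0)\ge\frac\kappa4\rho_j=2\epsilon\rho_j,\qquad j=1,\dots,J.
\]
This contradicts Proposition \ref{prop:scales} and proves the claim.

Lemmas \ref{lem:ball} and \ref{lem:talweg}(i), applied with $\rho=\rho_J$, now give
\[
\sum_{k\ge0}\sigma_k\le2C_0\Lambda^J\rho_0/\sqrt\kappa+2\nu\Theta .
\]
By \eqref{eq:descent}, the two sums in the theorem add up to at most $\frac3{\sqrt\kappa}\sum\sigma_k$. In particular $z^k$ converges and $|\partial L|(z^k)\to0$. Lemma \ref{lem:basic}(i) completes the proof.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let $L$ be any of $L_{GR}$, $L_{GY}$, $L_{GM}$, $L_{HL}$, $L_{MS}$, with arbitrary $A$, $(K_i)$, $G$ and $f$. Every sequence generated by {\rm(A1)} and {\rm(A2)} from a point $z^0\in\dom L$ converges to a critical point of $L$ and satisfies \eqref{eq:main}. The constant $C$ depends only on $A$, $(K_i)$, $G$ and the number $\kappa$ of Lemma \ref{lem:inner}.
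\end{theorem}
\begin{proof}
By Lemmas \ref{lem:sign} and \ref{lem:inner}, Theorem \ref{thm:abstract} applies to the family with parameter $(f,\lambda,\mu,\alpha,\varepsilon)$, with $R=1+c_A\|f\|$. Finally, $\|f\|\le\|A\|\|u^0\|+\sqrt{2L(z^0)}$.
\end{proof}

The datum and the initial point affect $\kappa$ only through the bound $\tau$. For the concrete algorithms of \cite{DBS}, this dependence disappears.

\begin{corollary}\label{cor:data}
Fix the operators, the model parameters and $\gamma_\pm$, and start from $b^0=\mathbf 1$, $l^0=0$ or $s^0=\mathbf 1$. For $L_{GM}$ and $L_{HL}$, let $N_k$ be diagonal. For $L_{MS}$, let $G$ be the forward difference gradient and update $s$ by Gauss--Seidel sweeps. Then there is $C$, independent of $f$, $u^0$ and the numbers of inner steps, such that for all $k\ge1$
\[
\sum_{j\ge0}\|z^{j+1}-z^j\|\le C(1+\|u^0\|+\|f\|),\qquad
\min_{1\le j\le k}|\partial L|(z^j)\le\frac{C(1+\|u^0\|+\|f\|)}k .
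\]
\end{corollary}
\begin{proof}
Here $\|z^0\|+\sqrt{L(z^0)}\le c(1+\|u^0\|+\|f\|)$, so it suffices to bound the weights independently of $u^0$ and $f$. This is immediate for $L_{GR}$ and $L_{GY}$. For $L_{GM}$ and $L_{HL}$, the problem \eqref{eq:pam:y} separates. If $b_i^k\le1$, its $i$-th objective is strictly increasing on $[1,\infty)$, so $b_i^{k+1}\le1$. For $L_{MS}$, each coordinate update is a convex combination of $0$, $1$, $s_i^k$ and the current neighboring values. Hence $s^k\in[0,1]^p$ for all $k$.
\end{proof}

\begin{remark}
The linear order of the length bound is optimal. For $L_{GR}$ with $A=I$, a critical point satisfies $\bar b_i|K_i\bar u|\le a$, and hence $\|\bar u-f\|\le\mu a\sum_i\|K_i\|$. The length is therefore at least $\|u^0-f\|-\mu a\sum_i\|K_i\|$.
\end{remark}

We turn to the rates. The passage from an exponent to a rate follows \cite{ABRS}, with a small change for the two-step inequality \eqref{eq:descent}.

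\begin{theorem}[Convergence rate]\label{thm:rate}
In Theorem \ref{thm:main}, let $\theta\in[\frac12,1)$ be a KL exponent of $L$ at the limit $\bar z$.
\begin{itemize}
\item[\rm(i)] If $\theta=\frac12$, then $\|z^k-\bar z\|=O(\beta^k)$ for some $\beta\in(0,1)$.
\item[\rm(ii)] If $\theta>\frac12$, then $\|z^k-\bar z\|=O(k^{-(1-\theta)/(2\theta-1)})$.
\item[\rm(iii)] For $L_{GR}$ and $L_{GY}$, the linear rate in {\rm(i)} holds for all $f$ and $z^0$ if the model is anisotropic or if $A$ is injective.
\end{itemize}
\end{theorem}
\begin{proof}
Let $e_k=L_k-L(\bar z)$, which decreases to $0$. If some $e_k$ vanishes, the sequence is eventually constant. Otherwise \eqref{eq:descent} gives, for large $k$,
\[
e_{k+1}^{2\theta}\le e_k^{2\theta}\le c\,(e_{k-1}-e_{k+1}),\qquad\sum_{j\ge k}\|z^{j+1}-z^j\|^2\le e_k/\kappa .
\]
If $\theta=\frac12$, then $e_{k+1}\le\frac c{1+c}e_{k-1}$, and (i) follows.

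Let $\theta>\frac12$. The difference $e_{k+1}^{1-2\theta}-e_{k-1}^{1-2\theta}$ is at least $(2\theta-1)4^{-\theta}/c$ if $e_{k+1}\ge e_{k-1}/2$, and at least $(2^{2\theta-1}-1)e_0^{1-2\theta}$ otherwise. Hence $e_k=O(k^{-1/(2\theta-1)})$. By the Cauchy--Schwarz inequality,
\[
\sum_{j=k}^{2k-1}\|z^{j+1}-z^j\|\le\sqrt{ke_k/\kappa}=O(k^{-(1-\theta)/(2\theta-1)}).
\]
Summing this over $k,2k,4k,\dots$ gives (ii).

Under either hypothesis of (iii), condition \eqref{eq:tie} holds at every point, so Lemma \ref{lem:half} gives $\theta=\frac12$.
\end{proof}

\section{Examples}\label{sec:ex}

A fixed linear change of the variable $u$, or multiplication of $L$ by a positive constant, changes only the constants in \eqref{eq:metric}. We use this freely. The subproblems below are convex, so it suffices to check their first-order conditions.

\subsection{Sublinear convergence for isotropic inpainting}\label{sec:slow}

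Theorem \ref{thm:rate}(iii) fails, for both models, if its two hypotheses are dropped together. Take one gradient stencil with one missing pixel:
\[
u\in\R^3,\quad K_1u=(u_2-u_1,u_3-u_1)=:(x,t),\quad Au=(u_1,u_2),\quad f=(0,1),\quad\lambda=\mu=\tfrac12 .
\]
Then $a=1$ and $2D=\frac12(x-1)^2+\frac12(u_1+u_2-1)^2$. We use metrics that decouple $u_1+u_2$ from $w:=(x,t)$, and we keep $u_1+u_2=1$.

Up to a constant, $2L_{GR}=\frac12(x-1)^2+\frac12b(x^2+t^2-1)$. For $k\ge2$ put
\[
x_k=1-\frac1{k-1},\qquad t_k=\sqrt{\frac2{k-1}},\qquad b_k=\frac1k .
\]
At $(x_{k+1},t_{k+1},b_k)$ the three partial derivatives are $-k^{-2}$, $t_{k+1}/k$ and $\frac12k^{-2}$, and the last one does not depend on $b$. So this sequence satisfies \eqref{eq:pam} with
\[
M_k=\operatorname{diag}\Big(\frac{k-1}k,\ \frac1{k(\sqrt{k/(k-1)}-1)}\Big)\to\operatorname{diag}(1,2),\qquad N_k=\frac{k+1}{2k}\to\frac12 .
\]
Thus \eqref{eq:metric} holds, while the distance to the limit has exact order $k^{-1/2}$.

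Next, $2L_{GY}=\frac12(x-1)^2+\frac12|w-l|^2+H(l)$. For large $k$ put $\vartheta_k=\sqrt{3/k}$ and
\[
P_k=\Big(\sqrt{1-\vartheta_k^2},\ \vartheta_k\Big),\qquad l^k=(1-\tfrac12\vartheta_k^2)P_k,\qquad w^{k+1}=P_{k+1}+l^{k+1}-l^k .
\]
Since $\nabla h(l^{k+1})=P_{k+1}$, the step \eqref{eq:pam:y} holds with $N_k=I$. We have $\vartheta_{k+1}-\vartheta_k=-\vartheta_k^3/6+O(\vartheta_k^5)$. Hence $P_{k+1}-P_k$, $l^{k+1}-l^k$ and $w^{k+1}-w^k$ all equal $(0,-\vartheta_k^3/6)+O(\vartheta_k^4)$. The first coordinate of $w^{k+1}$ is $x_{k+1}=1-\vartheta_k^2/2+O(\vartheta_k^4)$. The $w$-gradient at $(w^{k+1},l^k)$ is therefore
\[
\Gamma_k=(x_{k+1}-1,0)+\tfrac12\vartheta_k^2P_k+(P_{k+1}-P_k)+(l^{k+1}-l^k)=(0,\vartheta_k^3/6)+O(\vartheta_k^4).
\]
With $\Delta=w^{k+1}-w^k$ and $e=-\Gamma_k-\Delta=O(\vartheta_k^4)$, the symmetric matrix
\[
M_k=I+\frac{e\Delta^T+\Delta e^T}{|\Delta|^2}-\frac{\langle e,\Delta\rangle}{|\Delta|^4}\Delta\Delta^T=I+O(\vartheta_k)
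\]
satisfies $\Gamma_k+M_k\Delta=0$. Starting at a large index, we again obtain a run of \eqref{eq:pam} that satisfies \eqref{eq:metric} and has error of exact order $k^{-1/2}$.

\subsection{Divergence without the lower bound on $M_k$}\label{sec:shift}

Take $L_{GM}$ with $u\in\R^2$, $Au=u_1=:x$, $K_1u=u_2-u_1=:t$, $f=0$, $\lambda=\mu=1$ and $N_k=\frac12$. In the coordinates $(x,t)$ we have $\T_k=\operatorname{diag}(1,b_k)$. For $0<\epsilon<\frac13$ let
\[
P=\epsilon\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad M_k=\T_k^{1/2}P(I-P)^{-1}\T_k^{1/2}.
\]
Then $0\prec M_k\preceq\frac{3\epsilon}{1-3\epsilon}\T_k$, and \eqref{eq:pam:u} reads
\[
(x_{k+1},\sqrt{b_k}\,t_{k+1})^T=P\,(x_k,\sqrt{b_k}\,t_k)^T .
\]
So each step multiplies the energy norm error of the unshifted linear system by at most $3\epsilon$.

Start from $x_0=\epsilon^{-2}$ and $t_0=b_0=1$. As in Corollary \ref{cor:data}, $0<b_k\le1$. The $b$-step gives $b_{k+1}^{-1/2}=t_{k+1}^2+1+b_{k+1}-b_k\ge t_{k+1}^2$. All $x_k$ and $t_k$ are positive, so
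\[
x_{k+1}\ge2\epsilon x_k,\qquad t_{k+1}\ge\epsilon x_kb_k^{-1/2}\ge\epsilon x_kt_k^2 .
\]
Thus $x_{k+1}t_{k+1}\ge2\epsilon^2(x_kt_k)^2$, and $x_kt_k\ge2^k\epsilon^{-2}$ by induction. Since $x_k^2\le2L(z^0)$, we get $t_k\to\infty$. The condition $M_k\succeq\gamma_-I$ therefore cannot be weakened to $M_k\succ0$, even if the inner systems are solved to an arbitrarily high fixed relative accuracy.

\subsection{Divergence without the sign condition}

The polynomial $L(u,y)=(uy-1)^2+y^2$ on $\R^2$ is nonnegative, and it is a convex quadratic in each variable. Its only critical point is the origin, where $L=1$. Run \eqref{eq:pam} with $M_k=N_k=1$ from $(1,\frac12)$, where $L=\frac12$. If the iterates were bounded, the proof of Lemma \ref{lem:inner} would give $\nabla L(z^k)\to0$, and hence a critical point with $L\le\frac12$. So they are unbounded. Theorem \ref{thm:main} thus does not follow from definability and the block quadratic structure alone.

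\section{Discussion and conclusions}\label{sec:end}

Preconditioned alternating minimization converges for all five models without any condition on the forward operator, and its total length obeys the linear bound \eqref{eq:main}. The proof uses the models only through definability, the sign condition and the descent inequalities. It applies equally to energies $D(u)+\sum_i[b_i|K_iu-c_i|^2+g_i(b_i)]$ with nonnegative, proper, closed, convex and definable $g_i$ whose domains lie in $[0,1]$. This class includes robust data terms.

The constant $C$ comes from uniform finiteness and is not explicit. We do not claim that it is independent of the grid. The limits are critical points and need not be local minimizers. For $L_{GM}$, $L_{HL}$ and $L_{MS}$, we obtain a power rate but do not determine its exponent. Explicit constants for the discrete gradient, and the KL exponents of these three models, are natural next questions.

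\end{document}
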